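# MINIMAX RATES FOR CONDITIONAL EXTREMILES IN SOBOLEV SPACES AND THE ORDER OF A RISK MEASURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* A conditional risk measure can be much smoother than the conditional distribution behind it. This paper determines how much that helps in estimation. Let the risk function and the conditional distribution have Sobolev smoothness $\alpha$ and $\beta\le\alpha$ in $p$ covariates, and let the design satisfy a strong density condition. Roughly, a functional has order $m$ if $m$ independent responses identify it and its level sets have algebraic degree $m$. We prove that the minimax mean absolute error then has exponent $\kappa_m$, where $1/\kappa_m$ is the larger of $2+p/\alpha$ and $m^{-1}(2+p/\alpha)+(1-m^{-1})p/(2\beta)$. For finite $m$ the bounds match up to constants, with the design known if $\beta>1$. For $m=\infty$ they match up to $n^{o(1)}$, with the design unknown. Every smooth function of finitely many bounded moments has an order near a generic noncritical point. For responses with a Pareto tail bound of index below $1/2$, the extremile at level $\tau=2^{-1/r}$ has order $r$ if $r$ is an integer, and infinite order if $r>3$ is not. Its minimax exponent is therefore discontinuous in $\tau$ when $\beta$ is small. At polynomially intermediate levels, under two-sided Pareto bounds, the exponent is $\kappa_\infty$ in the effective sample size $n(1-\tau)$.

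*Key words and phrases:* Elicitability, heavy tails, minimax lower bound, source condition, spectral risk measure.

## 1. Introduction

Large losses depend on many covariates, and their conditional distribution can rarely be learned accurately. Risk management needs only one number at each covariate value, and one hopes that this number is easier to learn than the distribution.

Quantiles and expectiles support this hope, because each minimizes an expected loss that involves no other unknown function. However, quantiles are not coherent and expectiles are not comonotonically additive (see Ziegel, 2016). The extremiles of Daouia et al. (2019) have both properties. For a level $\tau\in[1/2,1)$ and a distribution function $F$, the extremile is

$$
\xi_\tau=\int y\,dF^{r}(y),\qquad r=r(\tau)=\log(1/2)/\log\tau .
$$

For integer $r$ it is the expected maximum of $r$ independent responses. Its least squares characterization uses weights that depend on $F$.

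Daouia et al. (2022) estimated conditional extremiles by local smoothing. Chen and Wang (2026) placed the extremile in a reproducing kernel Hilbert space (RKHS) and estimated the weights by kernel quantile regression. Their error bound contains the error of the estimated conditional distribution. Their Remark 3 and their conclusion raise the prospect that low complexity of the extremile can offset a large number of covariates. This leads to a basic question. How fast can a smooth conditional extremile be estimated when the conditional distribution is rough?

Sharp answers are known for quadratic targets, such as conditional variances (Shen et al., 2020) and treatment effects (Kennedy et al., 2024; Liu and Neykov, 2026). For integral functionals on Hölder classes, the quadratic rate also governs smooth functionals in general (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). One might expect the same for extremiles. Frongillo et al. (2019) studied regression of expected maxima and related targets, but their upper and lower bounds do not match.

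This paper shows that, under the Sobolev conditions of kernel methods, the quadratic rate is one member of an infinite sequence. For $m\in\{1,2,\ldots,\infty\}$, define

$$
\frac1{\kappa_m}=\max\left\{2+\frac p\alpha,\ \ \frac1m\Big(2+\frac p\alpha\Big)+\Big(1-\frac1m\Big)\frac p{2\beta}\right\}. \tag{1.1}
$$

Here $\alpha$ is the smoothness of the target and $\beta\le\alpha$ is that of the conditional distribution. Then $\kappa_1$ is the ordinary regression exponent, $\kappa_2$ is the quadratic exponent, and $\kappa_\infty=\min\{\alpha/(2\alpha+p),2\beta/p\}$. For mean absolute error and a strong density condition on the design, we prove four results.

1. A functional of order $m$, as defined in Section 2.3, has minimax exponent $\kappa_m$. The design is assumed known only when $2\le m<\infty$ and $\beta>1$.
2. Every smooth function of finitely many bounded moments has an order near a generic noncritical point. In this local sense, (1.1) lists all the exponents that occur.
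3. Under a tail bound that gives finite variance, a sufficiently smooth distortion risk measure has order equal to the degree of its distortion. The order is infinite if the distortion is not a polynomial. This covers extremiles with $r$ an integer or $r>3$, and hence every $\tau\ge0.8$.
4. At polynomially intermediate levels, under two-sided Pareto bounds, the relative error has exponent $\kappa_\infty$ in $n(1-\tau)$.

Section 2 introduces the setting and the order. Sections 3 and 4 construct the estimators, and Section 5 states the results. Section 6 compares them with earlier work, and Section 7 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Preliminaries

### 2.1 Conditional Extremiles

We observe independent copies $(x_i,y_i)$, $i\le n$, of $(x,y)$. The covariate has law $\rho$ on $[0,1]^p$, and $P_x$ is the conditional law of the response. Let $\mathcal P$ be a class of laws closed under mixtures, and let $T:\mathcal P\to\mathbb R$ be bounded. The target is $\theta(x)=T(P_x)$.

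Laws are compared through features $\psi_t(y)\in\mathbb R^q$, where $t$ ranges over a space with a $\sigma$-finite measure $\nu$. For $P$ in the linear span of $\mathcal P$, put

$$
s_t(P)=\int\psi_t\,dP,\qquad \|P\|^2=\int|s_t(P)|^2\,\nu(dt).
$$

We assume that $\|P\|$ is bounded on $\mathcal P$, and write $s_t(x)=s_t(P_x)$.

The main example is a distortion risk measure,

$$
T_g(P)=\int_{\mathbb R}\big[g\{P(y>t)\}-\mathbf 1(t<0)\big]\,dt,
$$

where $g$ increases from $g(0)=0$ to $g(1)=1$. The extremile has $g(s)=1-(1-s)^r$. For distortions we take $\psi_t(y)=\mathbf 1(y>t)-\mathbf 1(t<0)$, Lebesgue measure $\nu$, and

$$
\mathcal P_\gamma=\{P:\ P(|y|\ge t)\le t^{-1/\gamma}\text{ for all }t\ge1\},\qquad 0<\gamma<1/2 .
$$

A second example is a function of moments, $T(P)=G(\mathbb E_P\psi)$. Here $t$ takes a single value.

### 2.2 Reproducing Kernels

Let $\mathcal H^s$ be the $L^2$-Sobolev space of order $s>0$ on $[0,1]^p$, with norm $\|\cdot\|_{(s)}$. For $\alpha>p/2$, $\mathcal H^\alpha$ is the RKHS of a Matérn kernel $K$. Let $L_K$ be its integral operator. If $\rho$ has a density bounded above and below, the range of $L_K^{\beta/(2\alpha)}$ is $\mathcal H^\beta$ (Fischer and Steinwart, 2020). Sobolev conditions are thus source conditions. Our results hold for all $0<\beta\le\alpha<\infty$.

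The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the fixed parameters of the model.

### 2.3 The Order of a Functional

For a function $V(\vartheta;y_1,\ldots,y_m)$, let $V(\vartheta;Q_1,\ldots,Q_m)$ denote its integral against $Q_1\otimes\cdots\otimes Q_m$. Write $V(\vartheta;P)=V(\vartheta;P,\ldots,P)$.

**Definition 1.** The functional $T$ is *$m$-identifiable* if some $V$, symmetric in $y_1,\ldots,y_m$, satisfies the following conditions uniformly over $\vartheta\in\mathbb R$ and laws in $\mathcal P$.

(a) Both $|V(0;\mathbf y)|$ and the Lipschitz constant of $V(\cdot;\mathbf y)$ are at most $W(\mathbf y)$, where $\int W^2\,dQ_1\cdots dQ_m\lesssim1$.

(b) $\{\vartheta-T(P)\}V(\vartheta;P)\gtrsim\{\vartheta-T(P)\}^2$.

(c) If $m\ge2$, then

$$
|V(\vartheta;P-P',P-P',Q_3,\ldots,Q_m)|\lesssim(1+|\vartheta|)\|P-P'\|^2,
$$

$$
\Big|T\Big(\frac1m\sum_iQ_i\Big)-\frac1m\sum_iT(Q_i)\Big|\lesssim\sum_{i,j}\|Q_i-Q_j\|^2 .
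$$

This is a quantitative form of the identifiability with $m$ observations of Casalaina-Martin et al. (2017). They observed that it makes each level set the zero set of a polynomial of degree at most $m$. The next definition rules out a smaller degree.

**Definition 2.** A $C^1$ function $f$ on an open neighborhood $U$ of the origin in a Euclidean space has *degree at least $m$* if $\nabla f$ never vanishes and no nonzero polynomial of total degree less than $m$ vanishes on $\{u:f(u)=f(0)\}$. A *finite family* is a family of laws $Q_u=Q_0+\sum_iu_i\Delta_i$, $u\in U$, with a common finite support. The functional $T$ has degree at least $m$ if $u\mapsto T(Q_u)$ does for some finite family in $\mathcal P$.

When no finite $m$ identifies $T$, we use a smoothness condition instead.

**Definition 3.** The functional $T$ is *Fourier regular* if there are constants $T_0$ and $v\ge1$, a $\nu$-integrable function $0\le b\le1$, and complex measures $\widehat G_t$ such that, for all $P\in\mathcal P$,

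$$
|s_t(P)|\le b(t),\qquad \mathbb E_P|\psi_t|^2\le v\,b(t)^2,
$$

$$
T(P)=T_0+\iint\big\{e^{\mathrm i\omega^\top s_t(P)}-1\big\}\,\widehat G_t(d\omega)\,\nu(dt), \tag{2.1}
$$

and $M=\sup_t\int(1+|\omega|)^3|\widehat G_t|(d\omega)<\infty$.

**Definition 4.** The functional $T$ has *order $m<\infty$* if it is $m$-identifiable and has degree at least $m$. It has *order $\infty$* if it is Fourier regular and has degree at least $m$ for every $m$.

## 3. Estimation at Finite Order

### 3.1 Problem Formulation

Cover the covariate space by a grid of cubes $B$ of side $H$. For any cube $B$, let $B^+$ be the concentric cube with three times its side. Let $\phi(x)=\phi_B(x)$ list the monomials of degree less than $\alpha$ in $(x-z_B)/H$, where $z_B$ is the center of $B$. All our estimators have the form

$$
\widehat\theta(x)=\widehat a_B^\top\phi(x)\quad(x\in B),\qquad \widehat a_B\in\operatorname*{argmin}_{|a|\le R}|\Psi_B(a)|, \tag{3.1}
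$$

where $R$ is a sufficiently large constant. It remains to choose the estimating function $\Psi_B$.

### 3.2 Estimating Equations from Close Observations

Let $T$ be $m$-identifiable and put $\epsilon=n^{-\kappa_m}$. Take $H=\epsilon^{1/\alpha}$ and $h=\min\{\epsilon^{1/(2\beta)},n^{-1/p}\}$, each rounded down to a power of two. Then $h\le H$.

Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $N$ observations, returning zero if $N>n$. In every grid cube $C$ of side $h$ that contains at least $m$ of them, take the first $m$ and relabel them $(x_i,y_i)$, $i\le m$.

If $\beta\le1$ or $m=1$, set

$$
D_C(a)=\bar\phi\,V(a^\top\bar\phi;y_1,\ldots,y_m),\qquad \bar\phi=\frac1m\sum_{i=1}^m\phi(x_i). \tag{3.2}
$$

For an extremile with integer $r$, we have $m=r$ and $V=\vartheta-\max_iy_i$. The method then regresses the maxima of close $r$-tuples on their averaged features. No conditional distribution is estimated.

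If $\beta>1$ and $m\ge2$, we assume that $\rho$ is known. Call $C$ *thick* if $\rho(C)\ge c_03^{-p}h^p/2$, with $c_0$ from Assumption 1 below, and use only thick cubes. Let $\rho_C$ be $\rho$ conditioned on $C$. Let $K_C$ be the reproducing kernel of the polynomials of degree less than $\beta$ in $L^2(\rho_C)$. Writing $V_a(x)=\phi(x)V(a^\top\phi(x);y_1,\ldots,y_m)$, set

$$
D_C(a)=m\,V_a(x_1)\prod_{i=2}^mK_C(x_1,x_i)-(m-1)\int V_a(x)\prod_{i=1}^mK_C(x,x_i)\,\rho_C(dx). \tag{3.3}
$$

This use of projection kernels follows Robins et al. (2008). In both cases, put $D_C=0$ for unused cubes and

$$
\Psi_B(a)=\frac1{N_0}\sum_{C\subset B^+}D_C(a),\qquad N_0=(H/h)^p(nh^p)^m .
$$

## 4. Estimation at Infinite Order

### 4.1 Basic Construction

Let $T$ be Fourier regular and put $k=n/v$. We estimate each frequency in (2.1) at its own spatial scale, in the spirit of multilevel Monte Carlo (Giles, 2008). Low frequencies need few observations and can use small neighborhoods. High frequencies need larger neighborhoods but carry little weight.

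Fix a large constant $A$. For $|\omega|\le k^{1/4}$, let $J=J(\omega)$ be the least power of two with $J\ge\max(|\omega|^2,A\log n)$, and put $h_J=(AJ/k)^{1/p}$.

Split the sample into one main part and $3^p$ auxiliary parts, each of size $n'\asymp n$. For each $J$, assign the grid cubes $C$ of side $h_J$ periodically to the auxiliary parts, so that cubes assigned to the same part have disjoint $C^+$.

For a cube $C$, divide the observations of its part that lie in $C^+$ into consecutive groups of size $\ell=\lceil\ell_0v\rceil$, where $\ell_0$ is a large constant. Consider the empirical Gram matrix of a group for the rescaled monomials of degree less than $\beta$. Accept the group if the smallest eigenvalue exceeds a small fixed constant. Number the accepted groups $j=0,1,\ldots$, and let $\widehat s_t^{(j)}$ be the polynomial least squares fit of $\psi_t(y)$ in group $j$.

### 4.2 Estimation Procedure

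Draw independent $N_C\sim\mathrm{Poisson}(J)$. For $x\in C$, define

$$
\mathcal E_{t,\omega}(x)=\prod_{j=1}^{N_C}\Big\{1+\frac{\mathrm i\omega^\top\widehat s^{(j)}_t(x)}J\Big\},\qquad
Z_{t,\omega}(x,y)=\mathcal E_{t,\omega}(x)\big[1+\mathrm i\omega^\top\{\psi_t(y)-\widehat s_t^{(0)}(x)\}\big]-1 .
$$

Set $Z_{t,\omega}=0$ on cubes with too few accepted groups. The product is the Poisson estimator of an exponential (Beskos et al., 2006). The pseudo-response is

$$
Z(x,y)=T_0+\operatorname{Re}\iint_{|\omega|\le k^{1/4}}Z_{t,\omega}(x,y)\,\widehat G_t(d\omega)\,\nu(dt).
$$

Finally, apply (3.1) with $H=k^{-1/(2\alpha+p)}$ and

$$
\Psi_B(a)=\frac1{n'H^p}\sum_{x_i\in B^+}\phi(x_i)\{a^\top\phi(x_i)-Z(x_i,y_i)\},
$$

where the sum is over the main part. This estimator uses neither $\rho$ nor its support.

## 5. Main Results

**Assumption 1.** The design $\rho$ has a density bounded by $1/c_0$. Every ball of radius $h\le1$ centered in its support has mass at least $c_0h^p$.

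**Assumption 2.** $P_x\in\mathcal P$ and $\|\theta\|_{(\alpha)}\le L$.

**Assumption 3.** $\int\|s_t(\cdot)\|_{(\beta)}^2\,\nu(dt)\le L^2$.

Conditional quantities are defined $\rho$-almost everywhere, and the norm bounds are required of some version on the cube. Assumption 1 is a form of the strong density condition of Audibert and Tsybakov (2007). For $\alpha>p/2$, Assumption 2 places the target in an RKHS ball. Assumption 3 is a weaker source condition on the conditional distribution. Throughout, $c_0$ is small enough in terms of $p$, and $L>\sup_{P\in\mathcal P}\max\{|T(P)|,\|P\|\}$.

The risk of $\widehat\theta$ is its mean absolute error $\mathbb E\int|\widehat\theta-\theta|\,d\rho$. Let $\mathfrak R_n$ be the minimax risk under Assumptions 1–3. Let $\mathfrak R_n^{\rm kn}\le\mathfrak R_n$ be the minimax risk when the estimator may depend on $\rho$. We first give two upper bounds and a lower bound.

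**Proposition 1.** *Suppose Assumptions 1–3 hold and $T$ is $m$-identifiable. Then the estimator of Section 3 has risk $\lesssim n^{-\kappa_m}$.*

**Proposition 2.** *Suppose Assumptions 1–3 hold and $T$ is Fourier regular, allowing an error of at most $1/n$ in (2.1). Then the estimator of Section 4 has risk*

$$
\lesssim(1+M)\,k^{-\kappa_\infty}\sqrt{\log n}.
$$

*The functional, the class and the features may depend on $n$, provided that $q$, $\sup|T|$, $|T_0|$ and $\int b\,d\nu$ stay bounded and $k=n/v\ge n^c$ for some fixed $c>0$.*

**Proposition 3.** *Let $(Q_u)$ be a finite family and $P_u=(1-\lambda)P_*+\lambda Q_u$. Here $\lambda\in(0,1]$, $P_*$ and $T$ may depend on $n$, and $k=n\lambda\to\infty$. Suppose $T(P_u)-T(P_0)$ converges locally in $C^1$ to a function of degree at least $m$. Fix $\eta>0$. For all large $n$ there is a design satisfying Assumption 1 under which every estimator has risk $\gtrsim k^{-\kappa_m}$ at some model with conditional laws $P_{u(x)}$ and*

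$$
\|u(\cdot)\|_{(\beta)}\le\eta,\qquad \|\theta-T(P_0)\|_{(\alpha)}\le\eta .
$$

*If $\theta$ is required to be constant, the same holds with $p/\alpha$ replaced by zero in (1.1). In that case the design can be taken uniform on the cube when $\beta<1/2$.*

Together these bounds show that the order determines the rate.

**Theorem 1.** *Consider the model defined by Assumptions 1–3.*

*(i) If $T$ has order $m<\infty$, then $\mathfrak R^{\rm kn}_n\asymp n^{-\kappa_m}$. If in addition $\beta\le1$ or $m=1$, then $\mathfrak R_n\asymp n^{-\kappa_m}$.*

*(ii) If $T$ has order $\infty$, then for every fixed $\varepsilon>0$,*

$$
n^{-\kappa_\infty-\varepsilon}\lesssim\mathfrak R_n^{\rm kn}\le\mathfrak R_n\lesssim n^{-\kappa_\infty}\sqrt{\log n}.
$$

Definition 4 asks two conditions to meet at the same $m$. The next theorem shows that, locally, they do so on an open dense set.

**Theorem 2.** *Let $|\psi|\le1$, and let $O$ be an open subset of $\mathbb R^q$ contained in the convex hull of the range of $\psi$. Let $G\in C^\infty(O)$ have no critical point. Every nonempty open subset of $O$ contains a closed ball $S$ such that $T(P)=G(\mathbb E_P\psi)$ has an order $m\in\{1,2,\ldots,\infty\}$ on $\{P:\mathbb E_P\psi\in S\}$.*

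For distortion risk measures the order can be computed globally.

**Theorem 3.** *Let the distortion $g$ be $C^\infty$ on $(0,1)$. Suppose $g(s)=\int e^{\mathrm i\omega s}\,\widehat g(d\omega)$ on $[0,1]$ with $\int(1+|\omega|)^3|\widehat g|(d\omega)<\infty$, as holds when $g\in C^5[0,1]$. On $\mathcal P_\gamma$ with $\gamma<1/2$, the functional $T_g$ has order $\deg g$ if $g$ is a polynomial, and order $\infty$ otherwise.*

*In particular, Theorem 1 applies to the conditional extremile with $m=r(\tau)$ if $r(\tau)$ is an integer, and with $m=\infty$ if $r(\tau)>3$ is not an integer.*

We finally let $\tau_n\to1$ and write $r_n=r(\tau_n)$. Assumptions 2 and 3 are replaced by versions on the scale of the tail.

**Assumption 4.** The response is nonnegative. For fixed $0<\gamma<1/2$, $0<c_1<1$ and $L>2$, and for all $z\ge1$,

$$
c_1z^{-1/\gamma}\le P_x(y>z)\le z^{-1/\gamma},\qquad \|P_{\cdot}(y>z)\|_{(\beta)}\le Lz^{-1/\gamma},\qquad \|\xi_{\tau_n}\|_{(\alpha)}\le Lr_n^\gamma .
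$$

**Theorem 4.** *Let $k=n(1-\tau_n)$ satisfy $n^c\le k\le n^{1-c}$ for some fixed $c>0$. For every fixed $\varepsilon>0$,*

$$
k^{-\kappa_\infty-\varepsilon}\lesssim\inf_{\widehat\xi}\ \sup\ \mathbb E\int\Big|\frac{\widehat\xi}{\xi_{\tau_n}}-1\Big|\,d\rho\lesssim k^{-\kappa_\infty}(\log n)^6,
$$

*where the supremum is over all models satisfying Assumptions 1 and 4. This holds whether or not $r_n$ is an integer.*

**Remark 1.** A simple extremile does not remove the curse of dimensionality. Suppose it is known to be constant, and $r>3$ is not an integer. By Proposition 3, no estimator has an exponent larger than $2\beta/p$. A sparse or additive model for the extremile alone inherits this bound whenever it contains the constants. A dimension-free theory must restrict the conditional distribution as well.

**Remark 2.** Apart from the last case of Proposition 3, the least favorable designs have gaps, as in Shen et al. (2020) and Kennedy et al. (2024). We do not claim those bounds for densities bounded below on the whole cube. We also leave open the unknown-design rate for $2\le m<\infty$ and $\beta>1$. Even for a constant variance, an unknown rough design is known to change the exponent in that range of smoothness (Aronow and Lopatto, 2026).

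## 6. Comparisons and Discussion

### 6.1 Extremiles and Traditional Risk Measures

The mean and the expectiles have order one on $\mathcal P_\gamma$. For Definition 1, take $V=|\tau-\mathbf 1(y\le\vartheta)|(\vartheta-y)$. For Definition 2, take the Bernoulli family. Their rate does not depend on $\beta$.

For $m\ge2$, the $m$-th central moment of a response in $[0,1]$ has order $m$. It is a polynomial $G$ of degree $m$ in the first $m$ moments, so its unbiased symmetric kernel gives $V$. Since $G$ is linear and monic in the last moment, any polynomial vanishing on an open piece of $\{G=\vartheta\}$ is divisible by $G-\vartheta$.

All orders $m\ge2$ attain the ordinary regression exponent under the same condition, $p/(2\beta)\le2+p/\alpha$. When it fails, their exponents are all different. Table 1 gives an example.

**Table 1.** Minimax exponents for $p=10$, $\alpha=10$ and $\beta=1$.

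| Target | Order | Exponent |
|---|---|---|
| Mean, expectile | 1 | 1/3 |
| Variance; extremile at $\tau=2^{-1/2}$ | 2 | 1/4 |
| Extremile at $\tau=2^{-1/3}$ | 3 | 3/13 |
| Extremile at $\tau=2^{-1/10}$ | 10 | 5/24 |
| Extremile at $\tau=0.9$, $0.95$, $0.99$ | $\infty$ | 1/5 |

The usual exponent for estimating the conditional distribution in this example is $\beta/(2\beta+p)=1/12$. Error bounds that are linear or quadratic in that error give $1/12$ or $1/6$, so neither is sharp. The constants in Theorem 1 depend on $\tau$, which is how the exponent can jump although $\xi_\tau$ is continuous in $\tau$.

### 6.2 Connection between the Order and the Rate

The proof of Proposition 3 explains (1.1). A Sobolev ball allows the conditional law to move by a fixed amount on a fraction $\epsilon$ of the cubes of side $h=\epsilon^{1/(2\beta)}$. Such moves can hide a shift of size $\epsilon$ in the target from every cube with fewer than $m$ observations. About $n(nh^p)^{m-1}$ cubes contain $m$ observations. This number must reach $\epsilon^{-2-p/\alpha}$, the sample size needed by ordinary regression. A Hölder ball excludes such moves.

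A distinction between integer and noninteger indices is known for norms of a signal (Lepski et al., 1999) and for Rényi entropy (Acharya et al., 2017). Closest to our results, Goldenshluger and Lepski (2022) found it for norms of a density on Nikolskii classes, with exponents that depend on the index. Moment matching and the counting of coincidences come from that literature. The two-scale construction with flat-topped bumps follows Shen et al. (2020) and Kennedy et al. (2024). The exponent $\kappa_\infty$ also arises for variance estimation on a fixed grid (Cai et al., 2009).

The work on norms and entropy estimates a single unconstrained sum or integral. Here the value of $T(P_x)$ is constrained at every $x$, so the priors must lie on level sets of $T$. This is why the degree of the level sets matters. An expectile is not a polynomial in $P$, yet it has order one. Polynomial distortions are known to be elicitable from several observations (Han et al., 2025). Theorem 1 shows that the number of observations required also fixes the minimax rate.

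## 7. Conclusion

Under Sobolev source conditions, the minimax exponent of a conditional functional is determined by its order. Extremiles realize every order, and their exponent at intermediate levels is that of infinite order.

The results concern mean absolute error, and the estimators use the parameters of the model class. Expected shortfall and extremiles with noninteger $1<r<3$ are not covered, because their distortions are not smooth enough. Theorem 4 imposes no uniform second-order tail condition and does not address extrapolation beyond the data. Adaptation, squared error, and the exact subpolynomial factor at infinite order are not settled here.

## Supplementary Materials

### S1. Two Lemmas

Cubes of zero mass are ignored. By Assumption 1, any other cube $C$ of side $h\le1$ satisfies $c_0h^p\le\rho(C^+)\lesssim h^p$.

**Lemma 1.** *(i) Let $\mu$ be a measure on a cube of side $\asymp h$, with mass $\gtrsim1$ and density $\lesssim h^{-p}$. Polynomials $f$ of bounded degree satisfy $\sup|f|^2\lesssim\int f^2d\mu$, where the supremum is over the cube.*

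*(ii) For $f\in\mathcal H^s$ and a grid of side $h\le1$, there are polynomials $f_C$ of degree less than $s$ such that $\sum_C\int_{C^+}|f-f_C|^2d\rho\lesssim h^{2s}\|f\|_{(s)}^2$.*

*Proof.* For (i), rescale to the unit cube. If the claim failed, compactness would give a nonzero polynomial $f$ and admissible measures $\mu_j$ with $\int f^2d\mu_j\to0$. This is impossible because the Lebesgue measure of $\{|f|\le\eta\}$ tends to zero with $\eta$.

For (ii), extend $f$ to $\mathbb R^p$ with comparable norm. By the Bramble–Hilbert lemma (Dupont and Scott, 1980), the $L^2(C^+)$ distance from $f$ to these polynomials is at most a constant times $h^s$ times the seminorm of order $s$ on $C^+$. Square and sum, using the bounded overlap of the cubes and the bounded density. ∎

Let $a_B^{*\top}\phi$ be the $L^2(\rho)$ projection of $\theta$ on the polynomials of degree less than $\alpha$ over $B^+$. Lemma 1(i) gives $|a_B^*|\lesssim\sup|T|$, so $|a_B^*|\le R$. Put $d_B=H^{-p}\int_{B^+}|\theta-a_B^{*\top}\phi|\,d\rho$. By Lemma 1(ii) and the Cauchy–Schwarz inequality,

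$$
\sum_BH^pd_B\lesssim H^\alpha,\qquad \int|\widehat\theta-\theta|\,d\rho\lesssim H^\alpha+\sum_BH^p|\widehat a_B-a_B^*|. \tag{S.1}
$$

We omit the subscript $B$ when the cube is fixed.

**Lemma 2.** *Suppose $|\bar\Psi(a^*)|\le\Delta$ and $(a-a^*)^\top\bar\Psi(a)\ge c|a-a^*|^2-\Delta|a-a^*|$ for $|a|\le R$. Then $c|\widehat a-a^*|\le2\Delta+2\sup_{|a|\le R}|\Psi(a)-\bar\Psi(a)|$.*

*Proof.* We have $c|\widehat a-a^*|-\Delta\le|\bar\Psi(\widehat a)|$ and $|\Psi(\widehat a)|\le|\Psi(a^*)|$. Apply the triangle inequality twice. ∎

### S2. Proof of Proposition 1

The estimator is bounded and $\mathbb P(N>n)$ is exponentially small. We may therefore work with the full Poisson sample. Different cubes are then independent. The $m$ observations used in $C$ are independent, with covariate law $\rho_C$.

**Step 1: bias in one cube.** Let $\widetilde P_x=\int K_C(x,x')P_{x'}\,\rho_C(dx')$ for $x\in C$. This signed measure has mass one, and $s_t(\widetilde P_x)$ is the polynomial projection of $s_t(x)$. When $\beta\le1$, $K_C=1$. Put $e_C=\int\|P_x-\widetilde P_x\|^2d\rho_C$. Lemma 1(ii) gives

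$$
\sum_C\rho(C)e_C\lesssim h^{2\beta}. \tag{S.2}
$$

Define $(\Phi,Q)=(\bar\phi,\ m^{-1}\sum_iP_{x_i})$ for (3.2), and $(\Phi,Q)=(\phi(x_1),P_{x_1})$ for (3.3). Let $\mathbb E_C$ denote expectation given that $C$ is used. We claim that, uniformly over $|a|\le R$,

$$
\mathbb E_CD_C(a)=\mathbb E_C\{\Phi V(a^\top\Phi;Q)\}+O(e_C). \tag{S.3}
$$

For $m=1$ there is no remainder, so let $m\ge2$.

For (3.2), put $u_i=P_{x_i}-Q$ and consider $V(\vartheta;Q+\zeta u_1,\ldots,Q+\zeta u_m)$ for $\zeta\in[0,1]$. Its derivative at zero vanishes, because $V$ is symmetric and $\sum_iu_i=0$. Any signed mixture of mass zero is a multiple of a difference of two members of $\mathcal P$. Definition 1(c) and polarization therefore bound the second derivative by a constant times $\sum_i\|u_i\|^2$. Since $\mathbb E_C\|P_{x_1}-P_{x_2}\|^2=2e_C$, (S.3) follows.

For (3.3), write $\vartheta=a^\top\phi(x)$ and $u=P_x-\widetilde P_x$. Then

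$$
\mathbb E_CD_C(a)=\int\phi(x)\big\{V(\vartheta;\widetilde P_x)+mV(\vartheta;u,\widetilde P_x,\ldots,\widetilde P_x)\big\}\,\rho_C(dx).
$$

The braces contain the first-order Taylor expansion of $V(\vartheta;P_x)$ about $\widetilde P_x$. Its remainder is

$$
m(m-1)\int_0^1(1-\zeta)\,V(\vartheta;u,u,\widetilde P_x+\zeta u,\ldots,\widetilde P_x+\zeta u)\,d\zeta .
$$

On thick cubes, $|K_C|\lesssim1$ by Lemma 1(i). Thus $\widetilde P_x+\zeta u$ is a combination of two members of $\mathcal P$ with bounded coefficients. The remainder is $O(\|u\|^2)$ by Definition 1(c), which proves (S.3).

In both cases, for every vector $z$,

$$
\mathbb E_C(z^\top\Phi)^2\ge\frac1m\int(z^\top\phi)^2d\rho_C,\qquad
\mathbb E_C|a^{*\top}\Phi-T(Q)|\le\int|a^{*\top}\phi-\theta|\,d\rho_C+O(e_C). \tag{S.4}
$$

For (3.2), these follow from independence and the second part of Definition 1(c). For (3.3), they are immediate.

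**Step 2: the population equation.** Let $w_C=\mathbb P(C\text{ is used})/N_0$. Since $nh^p\le1$, the probability of at least $m$ observations in $C$ is $\asymp\{n\rho(C)\}^m$. Hence $w_C\lesssim\rho(C)/H^p$, and the reverse bound holds for thick cubes. Thick cubes carry at least half of the mass of $B^+$. Lemma 1(i) and (S.4) give

$$
\sum_{C\subset B^+}w_C\,\mathbb E_C(z^\top\Phi)^2\gtrsim|z|^2 .
$$

Put $\bar\Psi(a)=\sum_{C\subset B^+}w_C\mathbb E_C\{\Phi V(a^\top\Phi;Q)\}$ and $\bar e_B=H^{-p}\sum_{C\subset B^+}\rho(C)e_C$. By Definition 1(a) and (b), $V(\vartheta;Q)$ equals $\vartheta-T(Q)$ times a factor lying between two positive constants. By (S.4), $\bar\Psi$ satisfies Lemma 2 with $c\gtrsim1$ and $\Delta\lesssim d_B+\bar e_B$. By (S.3), $\sup_a|\mathbb E\Psi-\bar\Psi|\lesssim\bar e_B$.

**Step 3: fluctuation.** The processes $D_C$ are independent. On $|a|\le R$, each is bounded and Lipschitz with a random constant $W_C$ satisfying $\mathbb EW_C^2\lesssim N_0w_C$. After symmetrization, their sum is conditionally sub-Gaussian for the metric $(\sum_CW_C^2)^{1/2}|a-a'|$. Dudley's entropy bound on a Euclidean ball gives

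$$
\mathbb E\sup_{|a|\le R}|\Psi-\mathbb E\Psi|\lesssim N_0^{-1}\Big(\sum_C\mathbb EW_C^2\Big)^{1/2}\lesssim N_0^{-1/2}.
$$

By Lemma 2, (S.1) and (S.2), the risk is $\lesssim H^\alpha+h^{2\beta}+N_0^{-1/2}$. The first two terms are at most $\epsilon$. Finally, (1.1) gives

$$
N_0\asymp\min\big\{n\epsilon^{p/\alpha},\ n^m\epsilon^{p/\alpha+(m-1)p/(2\beta)}\big\}\ge\epsilon^{-2}. \qquad ∎
$$

### S3. Proof of Proposition 2

**Step 1: supply of groups.** By Lemma 1(i), the population Gram matrix on $C^+$ has its eigenvalues bounded below. Take half of that bound as the acceptance threshold. By Chebyshev's inequality, a group is accepted with probability at least $1/2$ if $\ell_0$ is large.

The expected number of available observations in $C^+$ is $\gtrsim AJv$, which exceeds $24J\ell$ if $A$ is large. By Chernoff's bound, each of the following events then fails with probability at most $e^{-cJ}$, for an absolute $c>0$:

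- $N_C+1\le3J$;
- at least $12J$ groups are available;
- at least $3J$ of the first $12J$ groups are accepted.

There are $O(n)$ pairs $(J,C)$, and $J\ge A\log n$. For large $A$, all cubes therefore have enough groups except with probability $O(1/n)$. Since the estimator is bounded, we may treat each auxiliary part as an infinite sequence. For fixed $J$, accepted groups are then independent within and across cubes, and identically distributed within a cube.

**Step 2: one frequency.** For $x\in C$, an accepted fit has the form $\sum_{i\le\ell}l_i(x)\psi_t(y_i)$. The weights depend only on the covariates, satisfy $|l_i|\lesssim1/\ell$, and reproduce polynomials of degree less than $\beta$. Hence

$$
\mathbb E|\widehat s^{(j)}_t(x)|^2\lesssim b(t)^2+vb(t)^2/\ell\lesssim b(t)^2 .
$$

Let $\widetilde s_t(x)=\mathbb E\widehat s_t^{(j)}(x)$, and let $f_C$ approximate $s_t$ as in Lemma 1(ii). Acceptance has probability at least $1/2$, so

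$$
|\widetilde s_t(x)-s_t(x)|\lesssim|s_t(x)-f_C(x)|+\int|s_t-f_C|\,d\rho_{C^+}.
$$

Using $\kappa_\infty\le\min(2\beta/p,1/2)$ and $h_J\le1$, we obtain

$$
\int|\widetilde s_t-s_t|^2d\rho\lesssim h_J^{2\beta}\|s_t\|_{(\beta)}^2\lesssim(1+|\omega|)\,k^{-\kappa_\infty}\sqrt{\log n}\ \|s_t\|_{(\beta)}^2 . \tag{S.5}
$$

The Poisson generating function and $J\ge|\omega|^2$ give

$$
\mathbb E\,\mathcal E_{t,\omega}(x)=e^{\mathrm i\omega^\top\widetilde s_t(x)},\qquad
\mathbb E|\mathcal E_{t,\omega}(x)|^2=\exp\big[\mathbb E\{\omega^\top\widehat s_t^{(1)}(x)\}^2/J\big]\lesssim1 .
$$

These identities also give $\mathbb E|\mathcal E_{t,\omega}(x)-1|^2\lesssim|\omega|^2b(t)^2$. Put $\bar Z_{t,\omega}(x)=\int Z_{t,\omega}(x,y)P_x(dy)$. By independence,

$$
\mathbb E(|Z_{t,\omega}|^2\mid x)\lesssim v|\omega|^2b(t)^2,\qquad \mathbb E|\bar Z_{t,\omega}(x)|^2\lesssim|\omega|^2b(t)^2. \tag{S.6}
$$

In particular, the integral defining $Z$ converges absolutely almost surely.

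**Step 3: bias.** By Taylor's theorem,

$$
\mathbb E(Z_{t,\omega}\mid x)=e^{\mathrm i\omega^\top\widetilde s_t}\{1+\mathrm i\omega^\top(s_t-\widetilde s_t)\}-1=e^{\mathrm i\omega^\top s_t}-1+O(|\omega|^2|s_t-\widetilde s_t|^2).
$$

The frequencies above $k^{1/4}$ contribute at most $Mk^{-1/2}\int b\,d\nu$ to (2.1). By (S.5) and Assumption 3,

$$
\int|\mathbb E(Z\mid x)-\theta(x)|\,d\rho\lesssim(1+M)k^{-\kappa_\infty}\sqrt{\log n}. \tag{S.7}
$$

**Step 4: variance.** Let $S_{t,\omega}=(n'H^p)^{-1}\sum_{x_i\in B^+}\phi(x_i)Z_{t,\omega}(x_i,y_i)$. Decompose its variance by conditioning on the auxiliary data and the Poisson variables. By (S.6) and independence across cubes,

$$
\mathbb E|S_{t,\omega}-\mathbb ES_{t,\omega}|^2\lesssim|\omega|^2b(t)^2\Big\{\frac v{nH^p}+\frac1{H^{2p}}\sum_C\rho(C\cap B^+)^2\Big\}\lesssim\frac{|\omega|^2b(t)^2J}{kH^p}.
$$

Integrate the square root over $(t,\omega)$ by Minkowski's inequality. The remaining terms of $\Psi$ fluctuate by $O\{(nH^p)^{-1/2}\}$. Therefore

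$$
\mathbb E\sup_{|a|\le R}|\Psi-\mathbb E\Psi|\lesssim(1+M)\{\log n/(kH^p)\}^{1/2}.
$$

Apply Lemma 2 to $\bar\Psi(a)=H^{-p}\int_{B^+}\phi\,(a^\top\phi-\theta)\,d\rho$, for which $\Delta=0$. The sum over $B$ of $H^p|\mathbb E\Psi_B-\bar\Psi_B|$ is controlled by (S.7). The result follows from (S.1), because $H^\alpha=(kH^p)^{-1/2}\le k^{-\kappa_\infty}$. ∎

### S4. Proofs of Proposition 3 and Theorem 1

Write $f(u)=T(P_u)-T(P_0)$, and let $[u]$ denote the point mass at $u$. Put $\epsilon=k^{-\kappa_m}$ and $\delta=c\epsilon$, with $c>0$ to be chosen small.

**Step 1: priors on two level sets.** Let $\mu(u)\in\mathbb R^d$ list the monomials of degree less than $m$. By Definition 2, the zero set of the limit of $f$ contains points $u_1,\ldots,u_d$ for which the $\mu(u_j)$ form a basis. The gradient does not vanish there. For large $n$ we can thus move these points onto $\{f=0\}$ while keeping the inverse of the basis matrix bounded.

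Put $u_0=0$. For $0\le j\le d$, moving along the gradient gives a point $u_j'$ with $f(u_j')=\delta$ and $|u_j'-u_j|\lesssim\delta$. For a constant $A_0$, define

$$
\Pi_1=(1-dA_0\delta)[u_0']+A_0\delta\sum_{j=1}^d[u_j'] .
$$

Let $\Pi$ be the same probability measure with each $u_j'$ replaced by $u_j$. Then $\int\mu\,d(\Pi_1-\Pi)=O(\delta)$, with a constant that does not depend on $A_0$. Write this vector as $\sum_{j=1}^dc_j\mu(u_j)$, and fix $A_0$ so large that $|c_j|\le A_0\delta$. Put

$$
\Pi_0=\Pi+\sum_{j=1}^dc_j[u_j].
$$

This measure is nonnegative and has the same moments of degree less than $m$ as $\Pi_1$. In particular, it has mass one. For $\sigma\in\{0,1\}$, the prior $\Pi_\sigma$ is supported on $\{f=\sigma\delta\}$, and

$$
\int|u-\sigma u_0'|^2\,d\Pi_\sigma\lesssim\delta. \tag{S.8}
$$

Let $\bar Q_\sigma^j=\int Q_u^{\otimes j}d\Pi_\sigma$. The point probabilities of $Q_u^{\otimes j}$ are polynomials in $u$ of degree at most $j$, so $\bar Q_0^j=\bar Q_1^j$ for $j<m$. For every $j$, the point probabilities of the two mixtures differ by $O(j\delta)$, and $\bar Q_0^j\ge Q_0^{\otimes j}/2$. The support is finite, so for some constant $A_1$,

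$$
\mathrm{KL}(\bar Q_1^j,\bar Q_0^j)\le\chi^2(\bar Q_1^j,\bar Q_0^j)\le A_1^j\,\delta^2\,\mathbf 1(j\ge m). \tag{S.9}
$$

**Step 2: design and random field.** Suppose first that $p/(2\beta)>2+p/\alpha$. Choose $H\asymp\epsilon^{1/\alpha}$ and $h\asymp\epsilon^{1/(2\beta)}$ so that $1/H$ and $H/(2h)$ are integers. By (1.1),

$$
kh^p\lesssim1,\qquad \epsilon^2(H/h)^p(kh^p)^m\asymp1. \tag{S.10}
$$

The *core* of a cube is the concentric cube with half its side. Divide $[0,1]^p$ into cubes $B$ of side $H$, and divide the core of each $B$ into cubes $C$ of side $h$. Let $\rho$ be uniform on the union of the cores of the cubes $C$. Its density is $4^p$. Its support is the $p$-th power of a set that fills a fixed proportion of every interval of radius at most one centered in it. Hence Assumption 1 holds with $c_0$ depending only on $p$.

Let $\varphi$ be smooth, supported in the unit cube and equal to one on its core. Let $\varphi_B$ and $\varphi_C$ be its rescaled copies. For $s>0$,

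$$
\Big\|\sum_Ca_C\varphi_C\Big\|_{(s)}^2\lesssim h^{p-2s}\sum_C|a_C|^2, \tag{S.11}
$$

and similarly at scale $H$. For integer $s$ this follows by scaling, since the supports are disjoint. For the fractional seminorm, note also that at most two terms contribute at any pair of points.

Draw independent fair bits $\sigma_B$. Given these, draw independent $U_C\sim\Pi_{\sigma_B}$ for $C\subset B$, and set

$$
u(x)=\sum_B\sigma_Bu_0'\,\varphi_B(x)+\sum_B\sum_{C\subset B}(U_C-\sigma_Bu_0')\,\varphi_C(x).
$$

On the core of $C$ we have $u(x)=U_C$. Thus $\theta=T(P_0)+\delta\sum_B\sigma_B\varphi_B$ on the support of $\rho$. By (S.8), (S.11) and $\beta\le\alpha$,

$$
\|\theta-T(P_0)\|_{(\alpha)}^2\lesssim\delta^2H^{-2\alpha}\lesssim c^2,\qquad
\mathbb E\|u\|_{(\beta)}^2\lesssim\delta^2H^{-2\beta}+\delta h^{-2\beta}\lesssim c .
$$

For small $c$, both norms are at most $\eta$ with prior probability at least $7/8$.

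**Step 3: testing.** Reveal which responses were drawn from the component $Q_u$ rather than from $P_*$. This can only help the estimator. The number $n_C$ of such responses in $C$ is binomial with mean $\lesssim kh^p$, and $\mathbb P(n_C=j)\le(\mathbb En_C)^j/j!$.

Fix all bits except $\sigma_B$, and condition on the covariates and the revealed labels. By (S.9) and (S.10), the divergence between the laws of the data for $\sigma_B=1$ and $\sigma_B=0$ is at most

$$
\delta^2\sum_{C\subset B}\sum_{j\ge m}\frac{(A_1\mathbb En_C)^j}{j!}\lesssim\delta^2(H/h)^p(kh^p)^m\lesssim c^2 .
$$

For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. The two-point bound at each $x$ then shows that every estimator has Bayes risk at least $\delta/4$.

We may clip the estimator to $[T(P_0),T(P_0)+\delta]$. Draws that violate the norm bounds then contribute at most $\delta/8$. Some admissible draw therefore has risk at least $\delta/8$.

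**Step 4: remaining cases.** If $p/(2\beta)\le2+p/\alpha$, take $h=H/2$ and $\Pi_\sigma=[\sigma u_0']$. The second sum in $u(x)$ vanishes, and the divergence is $\lesssim kH^p\delta^2\asymp c^2$. The rest of the argument is unchanged.

For a constant target, use the single cube $B=[0,1]^p$ with $\varphi_B=1$, and divide all of it into cubes $C$. The same calculations apply with $H=1$ and $p/\alpha$ replaced by zero. If $\beta<1/2$, the indicator of a cube has finite Sobolev norm of order $\beta$ on $\mathbb R^p$. Then (S.11) holds with $\varphi_C=\mathbf 1_C$, and $\rho$ can be uniform. This proves Proposition 3. ∎

*Proof of Theorem 1.* The upper bounds are Propositions 1 and 2. For the lower bounds, apply Proposition 3 with $\lambda=1$. We have $s_t(x)=s_t(Q_0)+\sum_iu_i(x)s_t(\Delta_i)$, so Assumptions 2 and 3 hold if $\eta$ is small. At infinite order, choose a finite $m$ with $\kappa_m\le\kappa_\infty+\varepsilon$. ∎

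### S5. Proof of Theorem 2

Inside the given open set, choose smooth coordinates $s=s(\vartheta,z)$ on a relatively compact box, with $G\{s(\vartheta,z)\}=\vartheta$. Call an open sub-box $I\times\mathcal Z$ *$j$-algebraic* if, for every $\vartheta\in I$, some nonzero polynomial of degree at most $j$ vanishes on $s(\vartheta,\mathcal Z)$. Let $m$ be the least $j$ for which such a sub-box exists, and let $m=\infty$ if there is none. Clearly $m\ge1$.

**Degree.** Let $S$ be any ball in the chart, and let $j\le m$ be finite. By Carathéodory's theorem, $S$ contains a smaller ball lying in the interior of a simplex with vertices in the range of $\psi$. On this ball, barycentric coordinates define a finite family with $\mathbb E\psi=s$. The ball contains a sub-box, and that sub-box is not $(j-1)$-algebraic. Hence it meets a level set on which no nonzero polynomial of degree less than $j$ vanishes. Center the family at a point of that level set. This shows that $T$ has degree at least $j$ on $\{P:\mathbb E_P\psi\in S\}$.

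**Infinite order.** If $m=\infty$, multiply $G$ by a smooth cutoff equal to one on $S$. Fourier inversion gives Definition 3 with $b=v=1$.

**Finite order.** Take an $m$-algebraic sub-box, and let $\mu$ list the monomials of degree at most $m$. The matrix $\int_{\mathcal Z}\mu\mu^\top\{s(\vartheta,z)\}\,dz$ is singular and smooth in $\vartheta$. On a subinterval where its rank is maximal, it has a smooth nonvanishing null vector. This gives nonzero polynomials $V(\vartheta,\cdot)$ of degree at most $m$, smooth in $\vartheta$, such that $V(G(s),s)=0$.

Each $V(\vartheta,\cdot)$ is nonconstant, so one of its partial derivatives is a nonzero polynomial of degree less than $m$. By minimality of $m$, there is a point $s_0$ with $\nabla_sV(G(s_0),s_0)\ne0$. Differentiating the identity gives $\nabla_sV=-\partial_\vartheta V\,\nabla G$, so $\partial_\vartheta V\ne0$ there.

After a change of sign, there are a compact interval $I'$ and a closed ball $S$ about $s_0$ such that $G(S)\subset I'$ and $\partial_\vartheta V\gtrsim1$ on $I'\times S$. Continue $V$ in $\vartheta$ with slope one outside $I'$. Write $V(\vartheta,\cdot)$ as the diagonal of a symmetric form that is affine in each of $m$ arguments, and evaluate the form at $\psi(y_1),\ldots,\psi(y_m)$.

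Definition 1(b) follows from the bound on $\partial_\vartheta V$. Parts (a) and (c) hold because $\psi$ is bounded, the coefficients are Lipschitz in $\vartheta$, and $G$ is $C^2$ on $S$. ∎

### S6. Proof of Theorem 3

**Lemma 3.** *Let $g$ be $C^m$ on an open interval $I$, with $g^{(m)}$ nowhere zero. There are points $s_1>\cdots>s_m$ in $I$ and weights $w_i>0$ such that $f(u)=\sum_{i=1}^mw_ig(s_i+u_i)$ has degree at least $m$ on a box where the $s_i+u_i$ remain ordered and in $I$.*

*Proof.* The case $m=1$ is immediate. Let $m\ge2$. Choose the points and the box so that $g'(s_m+u_m)\ne0$. Write $u'=(u_1,\ldots,u_{m-1})$ and

$$
g_i(u_i)=g(s_i+u_i)-g(s_i),\qquad \Sigma(u')=\sum_{i<m}g_i(u_i).
$$

We first show that no nonzero polynomial of degree less than $m$ vanishes on the graph of $\Sigma$. Suppose that

$$
\sum_{j=0}^d\Xi_j(u')\,\Sigma(u')^j=0,\qquad \Xi_d\ne0,\quad \deg\Xi_j\le m-1-j .
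$$

Choose a monomial of maximal degree in $\Xi_d$, with coefficient $c_*\ne0$. It involves at most $m-1-d$ variables. There is therefore a set $\mathcal I$ of $d$ indices whose variables do not occur in it.

For each $i\in\mathcal I$, apply a divided difference $\mathcal D_i$ of order $m$ in $u_i$. It annihilates polynomials of degree less than $m$, while $\mathcal D_ig_i\ne0$ by the mean value theorem. After expanding the powers of $\Sigma$, only terms containing every $g_i$, $i\in\mathcal I$, survive. Hence

$$
d!\,\Big(\prod_{i\in\mathcal I}\mathcal D_i\Big)\Big(\Xi_d\prod_{i\in\mathcal I}g_i\Big)=0
$$

as a polynomial in the remaining variables. By maximality, no other monomial of $\Xi_d$ is divisible by the chosen one. Its coefficient in the last display is thus $d!\,c_*\prod_{i\in\mathcal I}\mathcal D_ig_i\ne0$, a contradiction.

It follows that the graph of $\Sigma$ contains a finite set of points at which the matrix of monomials of degree less than $m$ is invertible. Take $w_1=\cdots=w_{m-1}=w$ and $w_m=1$. For each of these finitely many $u'$, the equation $f(u)=f(0)$ has a solution

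$$
u_m=-w\{\Sigma(u')+o(1)\}/g'(s_m)\qquad(w\to0).
$$

Rescale the last coordinate by $-g'(s_m)/w$, which preserves polynomial degree. These points of the level set then converge to the chosen points of the graph. Their monomial matrix is therefore invertible for small $w$. ∎

**Degree.** Suppose $g$ is not a polynomial of degree less than $m$. Then $g^{(m)}$ has no zero on some subinterval of $(0,1)$. Apply Lemma 3 there, and scale the weights to sum to one. Let $Q_u$ be the law on $[0,1]$ whose survival function equals $s_i+u_i$ on consecutive intervals of lengths $w_i$. This is a finite family in $\mathcal P_\gamma$ with $T_g(Q_u)=f(u)$. Thus $T_g$ has degree at least $m$.

**Identification.** If $g(s)=\sum_{j=1}^mc_js^j$, take

$$
V(\vartheta;\mathbf y)=\vartheta-\sum_{j=1}^mc_j\binom mj^{-1}\sum_{|\mathcal I|=j}\min_{i\in\mathcal I}y_i .
$$

Under $Q_1\otimes\cdots\otimes Q_m$, the minimum over $\mathcal I$ has mean $\int\{\prod_{i\in\mathcal I}Q_i(y>t)-\mathbf 1(t<0)\}\,dt$. Hence $V(\vartheta;P)=\vartheta-T_g(P)$, which gives Definition 1(b). Part (a) holds because second moments are bounded on $\mathcal P_\gamma$.

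Now insert $P-P'$ in the first two arguments. A term vanishes unless $\{1,2\}\subset\mathcal I$, and in that case it is bounded by $\|P-P'\|^2$. The second part of (c) holds because $g''$ is bounded.

**Fourier regularity.** Put $b(t)=\min\{1,|t|^{-1/(2\gamma)}\}$, which is integrable. On $\mathcal P_\gamma$ we have $\mathbb E_P\psi_t^2=|s_t(P)|\le b(t)^2$. Definition 3 holds with $v=1$ and $T_0=0$, taking $\widehat G_t=\widehat g$ for $t\ge0$ and $\widehat G_t(d\omega)=e^{\mathrm i\omega}\widehat g(d\omega)$ for $t<0$.

For the extremile, multiply $1-|1-s|^r$ by a smooth cutoff equal to one near $[0,1]$. The Fourier transform of the product is $O(|\omega|^{-1-r})$, so the condition on $\widehat g$ holds for $r>3$. The distortion is a polynomial exactly when $r$ is an integer, and then its degree is $r$. ∎

### S7. Proof of Theorem 4

Write $r=r_n$, so that $n/r\asymp k$. Let $\mathcal P$ be the class of laws on $[0,\infty)$ that satisfy the two-sided tail bound. Put $\Lambda(t)=rP(y>r^\gamma t)$ and $g_r(s)=1-(1-s/r)^r$. Then

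$$
T(P):=r^{-\gamma}\xi_{\tau_n}(P)=\int_0^\infty g_r\{\Lambda(t)\}\,dt .
$$

Since $1-e^{-s}\le g_r(s)\le\min(1,s)$ on $[0,r]$, we have $1-e^{-c_1}\le T\le1/(1-\gamma)<2$. The relative error for $\xi_{\tau_n}$ is therefore comparable to the absolute error for $T$.

**Upper bound.** Put $A_n=c_1^{-1}\log n$ and $t_0=A_n^{-\gamma}$. For large $n$ we have $A_n\le r$, so $\Lambda(t)\ge\log n$ for $t\le t_0$. Up to an error of at most $1/n$,

$$
T(P)=t_0+\int_{t_0}^\infty g_r\{A_ns_t(P)\}\,dt,\qquad \psi_t(y)=(r/A_n)\,\mathbf 1(y>r^\gamma t).
$$

Let $b(t)=(t/t_0)^{-1/(2\gamma)}$ for $t>t_0$. Assumption 4 gives

$$
s_t(P)\le b(t)^2,\qquad \mathbb E_P\psi_t^2\le r\,b(t)^2,\qquad \|s_t(\cdot)\|_{(\beta)}\le Lb(t)^2 .
$$

Also $\int b\lesssim1$ and $\int b^4\le1$, so Assumptions 2 and 3 hold.

On $[0,1]$, the function $s\mapsto g_r(A_ns)$ has $C^5$ norm $\lesssim A_n^5$. It has a compactly supported extension with comparable norm, whose Fourier transform is $\lesssim A_n^5(1+|\omega|)^{-5}$. Hence $M\lesssim(\log n)^5$. Proposition 2 with $v=r$ gives the upper bound.

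**Lower bound.** Fix $m$ with $\kappa_m\le\kappa_\infty+\varepsilon$. Choose $c_2\in(c_1,1)$, and then $t_1>1$ so close to one that $c_1\le c_2t_1^{-1/\gamma}$ and $c_2\le t_1^{-1/\gamma}$. Apply Lemma 3 to $1-e^{-s}$ on $I=(c_2t_1^{-1/\gamma},c_2)$, and scale the weights to sum to $t_1-1$.

Start from the law with $P(y>z)=c_2\min(1,z^{-1/\gamma})$ for $z\ge0$. On $[1,t_1)$, replace its function $\Lambda(t)=c_2t^{-1/\gamma}$ by the step function with values $s_i+u_i$ on consecutive intervals of lengths $w_i$. The resulting laws $P_u$ belong to $\mathcal P$.

On the scale $y/r^\gamma$, these laws have the form $(1-\lambda)P_*+\lambda Q_u$. Here $\lambda=|I|/r$, and the finite family $(Q_u)$ does not depend on $n$. Moreover,

$$
T(P_u)-T(P_0)=\sum_iw_i\{g_r(s_i+u_i)-g_r(s_i)\},
$$

and $g_r(s)\to1-e^{-s}$ in $C^1(I)$. Proposition 3 applies with $n\lambda\asymp k$.

It remains to check the smoothness conditions. For $t\in[1,t_1)$, the function $x\mapsto rP_{u(x)}(y>r^\gamma t)$ has norm at most $c_2+\eta\le Lt^{-1/\gamma}$ in $\mathcal H^\beta$ if $\eta$ is small. For other $t$ it is a constant not exceeding $t^{-1/\gamma}$. Finally, $\|\theta\|_{(\alpha)}\le2+\eta\le L$. Assumption 4 therefore holds, and the minimax risk is $\gtrsim k^{-\kappa_m}$. ∎
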